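# Testing Whether Two Regression Functions Have the Same Shape

Claude

*Autonomous unpublished manuscript*

## Abstract

How different in shape must two regression functions be before noisy data can reveal the difference? Must they be smooth for this question to have an answer? Two functions have the same shape if one is an increasing transformation of the other. We observe both at $n$ equally spaced points, with independent Gaussian errors of known variance $\sigma^2$, and measure departure from a common shape by root mean square distance. With no assumption on the functions, the minimax separation rate is $\sigma/\sqrt{\log n}$. Now suppose that the functions have Besov smoothness $\beta_0\ge0$ under the null hypothesis and positive smoothness $\beta\ge\beta_0$ under the alternative. A test that uses only an upper bound for $\beta$ then attains the larger of $(n\log n)^{-\beta/(2\beta+1)}$ and $\min\{n^{-1/4},n^{-2\beta_0/(4\beta_0+1)}\}$. The power of $n$ is always optimal. The logarithmic factor is also optimal, except possibly when $1/2<\beta<2\beta_0$ and the null hypothesis allows no tolerance.

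**Keywords:** comonotonicity, minimax testing, nonparametric regression, rank correlation, state-trace analysis

## 1 Introduction

Two responses are often recorded on scales that have nothing in common except their ordering. Two instruments may respond to the same quantity through unknown calibration curves. Two scores in a memory experiment may both be driven by a single mental resource. In each case the scientific hypothesis is that two regression functions $x$ and $y$ satisfy $x=g\circ y$ for some strictly increasing $g$, with $x$, $y$ and $g$ all unknown.

Heckman and Zamar (1999) take this as the definition of having the *same shape*. They introduce a rank correlation $\rho$ between functions, show that $\rho=1$ characterizes equality of shape, and estimate $\rho$ from smoothed data. They leave the testing problem open, and report that their bootstrap procedures did not work well. In psychology the same hypothesis is the subject of state-trace analysis (Bamber, 1979), where Kalish, Dunn, Burdakov and Sysoev (2016) propose a bootstrap test based on least squares. We know of no result that gives the smallest detectable departure from a common shape.

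More is known about narrower hypotheses. Härdle and Marron (1990) compare curves up to parametric transformations, and Collier (2012) studies minimax testing of equality up to a shift. For $\beta$-smooth functions with $\beta\ge1/4$, the hypothesis $x=y$ can be tested at rate $n^{-2\beta/(4\beta+1)}$ (see Ingster and Suslina, 2003). If $x$ is known and strictly increasing, our problem is to test monotonicity of $y$. Juditsky and Nemirovski (2002) show that this is as hard as estimating $y$, up to logarithmic factors. When both functions are unknown, the null hypothesis is a union of $n!$ cones. It is not convex, and it is not preserved by smoothing.

We solve the two-sample problem for Gaussian errors of known variance, apart from a logarithmic gap in one range of parameters. Equality of shape can be tested with no smoothness or boundedness at all, at the exact rate $\sigma/\sqrt{\log n}$. For smooth functions we find the optimal power of $n$ for every combination of null and alternative smoothness, the alternative being at least as smooth as the null. Our test does not use an estimate of $\rho$. It uses an estimate of the distance from $(x,y)$ to the pairs with $\rho=1$.

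The closest methods come from two sources. Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011), and Han, Jiao and Mukherjee (2020) estimate $L_1$ and related norms through unbiased estimates of smooth approximations, and prove lower bounds by matching moments. We use both ideas. Their functionals are sums over coordinates, whereas our distance couples all coordinates through an unknown ordering. Dedecker and Michel (2013) deconvolve a distribution at rate $1/\sqrt{\log n}$ in Wasserstein distance. This would handle pairs $(x_i,y_i)$ sampled from a distribution with suitably bounded moments. But deconvolution needs many points in each region of the size of the noise, and neither arbitrary means nor binned smooth curves need provide them. The main new step here is an estimate that works however the points are spread.

Section 2 defines the distance and relates it to discordant pairs. Section 3 constructs the estimate and Section 4 the test. Section 5 states the asymptotic results, which are proven in the Appendix.

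## 2 Definition of Shape Distance

Let $\theta_i=(x_i,y_i)=(x(i/n),y(i/n))$ and $\theta=(\theta_1,\dots,\theta_n)$. We observe
$$Z_i=\theta_i+\sigma\xi_i,\qquad i=1,\dots,n,$$
where the $\xi_i$ are independent standard normal vectors in the plane. Write $\|\theta\|^2=n^{-1}\sum|\theta_i|^2$, and let $\mu$ be the uniform probability measure on $\{1,\dots,n\}$.

Call $\theta$ *comonotone* if $(x_i-x_j)(y_i-y_j)\ge0$ for all $i,j$. The comonotone vectors form the closure of those for which $x$ and $y$ have the same shape on the design. Indeed, if $\theta$ is comonotone and $0<s<1$, then $(1-s)x+sy$ and $sx+(1-s)y$ have the same shape. Define the *shape distance*
$$D(\theta)=\min\{\|\theta-\phi\|:\ \phi\text{ comonotone}\}.$$
Clearly $|D(\theta)-D(\theta')|\le\|\theta-\theta'\|$.

Call a pair $(i,j)$ *$r$-discordant* if $x_j-x_i>r$ and $y_i-y_j>r$. A set of indices *covers* a collection of pairs if it contains a member of each. Let $V_r(\theta)$ be the smallest $\mu$-measure of a cover of the $r$-discordant pairs. For any two vectors,
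$$V_r(\theta')\le V_{r/2}(\theta)+\mu\{i:|\theta_i'-\theta_i|>r/4\}.\tag{1}$$

**Theorem 1** *Let $\delta>0$ and let $r$ range over $\delta,2\delta,4\delta,\dots$. Then*
$$\frac3{16}\sum_r r^2V_r(\theta)\ \le\ D(\theta)^2\ \le\ 18\delta^2+72\sum_r r^2V_r(\theta).$$

*Proof.* If $\phi$ is comonotone, then $\{i:|\theta_i-\phi_i|>r/2\}$ covers the $r$-discordant pairs. Since $\sum_r r^2I\{r<2e\}\le16e^2/3$ for $e\ge0$, the first inequality follows.

For the second, let $\mathcal A_r$ be a smallest cover and put $u_i=x_i+y_i$. If $i,j\notin\mathcal A_r$ and $u_j\le u_i$, then $x_j\le x_i+r$, since otherwise $y_i-y_j\ge x_j-x_i>r$. Let
$$f_r(u)=\max\{x_j:j\notin\mathcal A_r,\ u_j\le u\},$$
an empty maximum being $\min_jx_j$. Then $f_r$ is nondecreasing, and $x_i\le f_r(u_i)\le x_i+r$ for $i\notin\mathcal A_r$.

Set $g_r=f_r$ at a scale so large that $\mathcal A_r$ is empty. At smaller scales set
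$$g_r=\operatorname{median}\{g_{2r}-2r,\ f_r,\ g_{2r}+2r\}.$$
Each $g_r$ is nondecreasing, and $|g_\delta-g_r|\le2r$. If $i\notin\mathcal A_{r'}$ for all $r'\ge r$, downward induction gives $g_r(u_i)=f_r(u_i)$, and so $|x_i-g_\delta(u_i)|\le3r$. Taking the smallest such $r$ gives
$$|x_i-g_\delta(u_i)|^2\le9\delta^2+36\sum_r r^2I\{i\in\mathcal A_r\}.$$
Treat $y$ in the same way. Two nondecreasing functions of $u_i$ are comonotone, so averaging over $i$ completes the proof. ∎

**Comments.**

1. One cannot use $1-\rho$ to separate the hypotheses. Multiplying both functions by a tiny positive constant leaves $\rho$ unchanged, so no test has uniform power even against $\rho=-1$.

2. Covers of violated pairs are a standard tool in property testing, where the ordering is known. See Fischer et al. (2002) and, for $L_p$ distances, Berman, Raskhodnikova and Yaroslavtsev (2014).

Two examples show why testing is hard. Both reappear in the lower bounds.

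**Example 1.** Let $u_i=(-1)^ii/(4n)$, $x_i=u_i+u_i^2$ and $y_i=u_i-u_i^2$. Then $x$ and $y$ have the same shape. Their averages over two adjacent points near $t$ are $t^2/16$ and $-t^2/16$, up to $O(1/n)$. Smoothing therefore produces curves with opposite trends.

**Example 2.** The points $(m+(-1)^m/4,\ m-(-1)^m/4)$, $m\in\mathbb Z$, lie on an increasing zigzag. So do their reflections in the diagonal, but the union of the two sets is not comonotone. Gaussian noise that is large compared with the period makes one zigzag very hard to tell from a mixture of both.

## 3 Estimation of $D$

Fix an integer $k\ge1$. When no smoothness is assumed, $k=1$ will do. Throughout, $C$ denotes a constant that may change from line to line. In this section it depends only on $k$.

**Cells and a pilot estimate.** For $N\le n$, form the cells $\mathcal I_c=\{i:c-1<Ni/n\le c\}$, $c=1,\dots,N$. Each has between $n/(2N)$ and $2n/N$ elements. Let $\Pi_N$ be the orthogonal projection onto vectors whose two coordinates are polynomials in $i$ of degree less than $k$ on each cell. In particular, $\Pi_n$ is the identity. We estimate $D(\vartheta)$, where $\vartheta=\Pi_N\theta$.

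Choose an orthogonal basis for the range of $\Pi_N$, with each element supported on one cell and of norm $N^{-1/2}$. Then
$$\vartheta_i=A_ia_c,\qquad i\in\mathcal I_c,$$
where $a_c$ holds the at most $2k$ coefficients for cell $c$. The known matrices $A_i$ have norm at most $C$. This is because, on equally spaced points, the maximum of a squared polynomial of degree less than $k$ is at most $C$ times its average.

The coefficient vector of $\Pi_NZ$ is $N(a,\tau^2I)$, where $\tau=\sigma\sqrt{N/n}$. By adding and subtracting an auxiliary $N(0,\tau^2I)$ vector we get independent vectors $a'$ and $a''$, each $N(a,2\tau^2I)$. The *pilot* is $\vartheta'_i=A_ia'_c$. Put
$$\delta=\delta_N=C_0\tau/\sqrt{\log N},$$
where $C_0=C_0(k)$ is chosen in Lemma 4. Let $r$ range over $\delta,2\delta,4\delta,\dots$, and let $H$ be the first of these scales that is at least $\delta(\log N)^{3/4}$. For $r\ge H$ we simply use $V_r(\vartheta')$. The smaller scales, which go below the noise level, need more work.

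**A smooth substitute for $V_r$.** Fix $r<H$ and put
$$R=r/\delta,\qquad \ell_j=16^jr,\qquad s_j=\delta R^{3/4}8^j.$$
Let $J\ge1$ be the first index with $\ell_J\ge H$. Let $f$ be the density proportional to $\{\sin(w/14)/w\}^{14}$. It has a finite twelfth moment, and its Fourier transform vanishes off $[-1,1]$. Let the vectors $W_c^{(j)}$ be independent of each other and of the data, with independent coordinates of density $f$. Define
$$\vartheta_i^{(j)}=A_i(a_c+s_jW_c^{(j)})\quad(0\le j<J),\qquad\vartheta^{(J)}=\vartheta',$$
and write $\vartheta_i^{(j)}=(x_i^{(j)},y_i^{(j)})$. The versions with $j<J$ are not observed. They serve only to define a function of $a$.

For $b\in r\mathbb Z$, define the nested sets
$$E_j=E_j(b)=\{i:|y_i^{(l)}-b|\le10\ell_l\text{ for }l=j,\dots,J\},$$
and the two subsets
$$E^+=\{i\in E_0:y_i^{(0)}>b+r\},\qquad E^-=\{i\in E_0:y_i^{(0)}<b\}.$$
Only the finitely many $b$ with $E_J$ nonempty are used. Let $\mu_b$ be the uniform distribution on $E_J$, which depends only on the pilot. Order $E^+$ by increasing $x^{(0)}$, breaking ties by index. Put $m_j=\mu_b(E_j)$ and, for $i\in E^+$,
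$$F_i=\mu_b\{i'\in E^+:i'\text{ precedes or equals }i\},\qquad G_i=\mu_b\{i'\in E^-:x^{(0)}_{i'}>x^{(0)}_i+r\}.$$

We will see that the sum of $\{G_i/(F_i+G_i)\}^2$ measures the size of a smallest cover of the discordant pairs between $E^+$ and $E^-$. To replace the division by polynomial operations, define for $K\ge1$
$$p_K(s)=\frac34\cdot\frac{1-\mathcal T_d(1-2s)/\mathcal T_d(1+2/K)}{s+1/K},\qquad d=\lceil\sqrt K\rceil,$$
where $\mathcal T_d$ is the Chebyshev polynomial of degree $d$. The numerator vanishes at $-1/K$, so $p_K$ is a polynomial of degree $d-1$. Set
$$w_J=1,\qquad w_j=w_{j+1}\,p_{64}(m_jw_{j+1}),\qquad q_i=G_iw_0\,p_{R^{5/2}}\big((F_i+G_i)w_0\big),$$
and
$$T_r=\frac1n\sum_b\sum_{i\in E^+(b)}q_i^2.$$
The recursion passes from wide strips to narrow ones. It uses the wide strips many times, but only through very noisy versions of $\vartheta$. This is what keeps the variance small.

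**The estimate.** Let $\bar T_r(a)$ be the expectation of $T_r$ over the $W$'s, with the pilot held fixed. Lemma 4 shows that $\bar T_r$ is an entire function of $a$. Put
$$\hat T_r=E_\zeta\,\bar T_r\big(a''+\sqrt{-2}\,\tau\zeta\big),$$
where the expectation is over a standard normal vector $\zeta$. Define $\bar T_r^*$ and $\hat T_r^*$ by exchanging the roles of $x$ and $y$. Our estimate $\hat D_N\ge0$ is given by
$$\hat D_N^2=\Big[\sum_{r<H}r^2(\hat T_r+\hat T^*_r)+\sum_{r\ge H}r^2V_r(\vartheta')\Big]_+.$$

## 4 Testing for a Common Shape

Fix $L>0$, and let $\Delta$ be the difference operator. For $0<\beta\le k$, let $\Sigma_\beta$ be the set of $\theta$ such that
$$\mathcal K(\theta,h)\equiv\min_\phi\big\{\|\theta-\phi\|+(nh)^k\|\Delta^k\phi\|\big\}\le Lh^\beta\quad\text{for all }0<h\le1.$$
This is the discrete form of the Besov condition $B^\beta_{2,\infty}$, written in terms of a smoothing spline criterion. For a suitable $L$ it holds if $x$ and $y$ are Hölder of order $\beta$. It holds with $\beta=k$ if they have square integrable $k$th derivatives. Let $\Sigma_0$ be the set of *all* vectors $\theta$.

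For $0\le\beta_0\le\beta\le k$ and $0\le\kappa<1$, consider
$$H_0:\ \theta\in\Sigma_{\beta_0},\ D(\theta)\le\kappa\varepsilon\qquad\text{against}\qquad H_1:\ \theta\in\Sigma_\beta,\ D(\theta)\ge\varepsilon.$$
The choice $\kappa=0$ gives the hypothesis of a common shape, and $\kappa>0$ tolerates small departures from it. Fix $0<\alpha<1/2$. The *minimax separation* $\varepsilon_n^*$ is the infimum of the $\varepsilon>0$ for which some test, possibly randomized, has both maximal error probabilities at most $\alpha$.

Let $N_0=n$ if $\beta_0\le1/4$. Otherwise let $N_0$ be the largest power of two not exceeding $n^{2/(4\beta_0+1)}$. Let $\mathcal N$ consist of $N_0$ and the powers of two in $[\sqrt{N_0},N_0]$. The corresponding projections are nested. With $d_N$ the rank of $\Pi_{N_0}-\Pi_N$, put
$$\hat B_N^2=\big[\|(\Pi_{N_0}-\Pi_N)Z\|^2-\sigma^2d_N/n\big]_+,\qquad e_n=\sigma N_0^{1/4}n^{-1/2}+LN_0^{-\beta_0}I\{\beta_0>1/4\}.$$
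Estimating the bias in this way is familiar from work on confidence balls (Baraud, 2004; Robins and van der Vaart, 2006). Finally, let
$$\underline D=\max_{N\in\mathcal N}\big\{\hat D_N/C_1-\delta_N-2\hat B_N-C_2e_n\big\},$$
with $C_1$ and $C_2$ as in Theorems 2 and 3. *The test rejects $H_0$ when $\underline D>\kappa\varepsilon$.* It does not use $\beta$, and for $\kappa=0$ it does not use $\varepsilon$.

## 5 Asymptotic Results

The first result says that $\hat D_N$ finds the shape distance, up to a constant factor, well below the noise level $\tau$.

**Theorem 2** *There are $C_1\ge1$ and $N_1$, depending only on $k$, such that for all $n\ge N\ge N_1$, all $\sigma>0$ and all $\theta$, with probability at least $1-(\log N)^{-2}$,*
$$\hat D_N\le C_1\{D(\Pi_N\theta)+\delta_N\}\qquad\text{and}\qquad D(\Pi_N\theta)\le C_1\{\hat D_N+\delta_N\}.$$

It follows that $\underline D$ is a lower confidence bound that adapts to the best resolution.

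**Theorem 3** *There are $C_2$ and $C$, depending only on $k$ and $\alpha$, such that for $n\ge n_0(k,\alpha,\beta_0)$ and every $\theta\in\Sigma_{\beta_0}$, with probability at least $1-\alpha$,*
$$D(\theta)/C_1^2-C\min_{N\in\mathcal N}\big\{\|\theta-\Pi_N\theta\|+\delta_N+e_n\big\}\ \le\ \underline D\ \le\ D(\theta).$$

Put $\kappa_0=1/(2C_1^2)$. The next two theorems are our main results.

**Theorem 4** *Let $\beta_0=\beta=0$, so that $x$ and $y$ are arbitrary, and let $0\le\kappa\le\kappa_0$. There is $C=C(k,\alpha)$ such that, for large $n$,*
$$\frac{\sigma}{C\sqrt{\log n}}\le\varepsilon_n^*\le\frac{C\sigma}{\sqrt{\log n}}.$$
*The test of Section 4 attains the upper bound.*

**Theorem 5** *Let $0\le\beta_0\le\beta\le k$ with $\beta>0$, let $0\le\kappa\le\kappa_0$, and put*
$$\lambda_n=\max\Big\{(n\log n)^{-\beta/(2\beta+1)},\ \min\big(n^{-1/4},\,n^{-2\beta_0/(4\beta_0+1)}\big)\Big\}.$$
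*There is a constant $C$, not depending on $n$, such that the following hold for large $n$.*

a. *The test of Section 4 has both error probabilities at most $\alpha$ whenever $\varepsilon\ge C\lambda_n$.*

b. *If $\kappa>0$, or $\beta\le1/2$, or $\beta\ge2\beta_0$, then $\varepsilon_n^*\ge\lambda_n/C$.*

c. *In the remaining case, the same lower bound holds with $n\log n$ replaced by $n\log^3n$.*

**Comments.**

1. Theorem 4 does not use the positions of the design points. It applies to covariates of any kind, including the unordered conditions of a state-trace experiment.

2. For $\beta_0=\beta=2$ the rate is $n^{-2/5}$ up to logarithms, compared with $n^{-4/9}$ for testing $x=y$. The unknown transformation costs a power of $n$.

3. A test calibrated for smoothness $\beta_0$ attains $(n\log n)^{-\beta/(2\beta+1)}$ as long as $\beta<\max(1/2,2\beta_0)$. Beyond that point no valid test gains from further smoothness. In particular, a test that is valid for all functions cannot beat $n^{-1/4}$, even against a pair of parabolas. Li (1989) found the same barrier for confidence balls.

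4. The upper bound uses smoothness only through inequality (6) of the Appendix, for $N$ a power of two. Suppose that the classes are enlarged to all vectors satisfying these inequalities. Then the step functions in the first construction of the Appendix, with $N$ rounded to a power of two, are admissible for every $\beta$. So for the enlarged classes $\lambda_n$ is the exact rate in case c as well.

## 6 Conclusions

With Gaussian errors of known variance, the hypothesis of Heckman and Zamar can be tested without any condition on the two functions or on the transformation between them. We have found the exact rate for this problem, and the optimal power of $n$ under smoothness.

One gap remains. When $\kappa=0$ and $1/2<\beta<2\beta_0$, our bounds differ by a factor $(\log n)^{2\beta/(2\beta+1)}$. A continuous pair must travel between the corners of the zigzag in Example 2, and we do not know whether this travel can be hidden from every test.

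Our constants are large, and we do not claim that the test is practical at moderate sample sizes. We have not treated unknown error distributions or transformations of the horizontal axis.

## 7 Appendix

Theorem 2 rests on four lemmas. Lemma 1 concerns $p_K$, Lemmas 2 and 3 control the bias, and Lemma 4 controls the variance. Through the proof of Theorem 2, constants depend only on $k$.

**Lemma 1** *For $0\le s\le1$, we have $1/2\le(s+1/K)p_K(s)\le1$. The absolute values of the coefficients of $p_K$ sum to at most $\exp(C\sqrt K)$.*

*Proof.* We have $|\mathcal T_d(1-2s)|\le1$ and $\mathcal T_d(1+2/K)\ge1+2d^2/K\ge3$, which gives the first claim. Hence $|p_K|\le K$ on $[0,1]$, and its coefficients in the basis $\mathcal T_j(1-2s)$, $j<d$, are at most $2K$ in absolute value. The absolute coefficients of $\mathcal T_j(1-2s)$ sum to $\mathcal T_j(3)\le6^j$. ∎

For $r<H$, let $M(b)$ be the smallest $\mu$-measure of a cover of the pairs
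$$(i,i')\in E^+(b)\times E^-(b)\quad\text{with}\quad x_{i'}^{(0)}>x_i^{(0)}+r.\tag{2}$$

**Lemma 2** $\quad T_r/2\le\sum_bM(b)\le72\,T_r+168R^{-5/2}.$

*Proof.* Put $\gamma_j=\mu(E_J)/w_j$, so that $\gamma_J=\mu(E_J)$. If $\gamma_{j+1}\ge\mu(E_{j+1})$, then $m_jw_{j+1}=\mu(E_j)/\gamma_{j+1}\le1$, and Lemma 1 gives
$$\mu(E_j)\le\gamma_j\le2\mu(E_j)+\gamma_{j+1}/32.$$
By induction this holds for all $j<J$. An index belongs to $E_j(b)$ for at most $21\cdot16^j$ values of $b$. Therefore
$$\sum_b\gamma_0(b)\le2\sum_j32^{-j}\sum_b\mu(E_j(b))\le84.\tag{3}$$

Fix $b$ and list $E^+$ in order as $i_1,i_2,\dots$. Let $g_l=\mu(E_J)G_{i_l}$, the measure of the set of partners of $i_l$ in (2). The $g_l$ are nonincreasing multiples of $1/n$. Put $\gamma=\gamma_0R^{-5/2}$ and
$$Q=\frac1n\sum_l\Big(\frac{g_l}{l/n+g_l+\gamma}\Big)^2.$$
Since $(F_i+G_i)w_0\le m_0w_0\le1$, Lemma 1 shows that $Q/4\le n^{-1}\sum_{i\in E^+}q_i^2\le Q$. By (3), it is enough to prove that
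$$Q/2\le M\le18Q+2\gamma,\qquad M=M(b).$$

If $i_l$ is outside a smallest cover, all its partners are inside, so $g_l\le M$. Thus $Q=0$ if $M=0$, and otherwise
$$Q\le M+\int_0^\infty\frac{M^2}{(s+M)^2}\,ds=2M.$$

Next, let $l^*$ be the largest $l$ with $g_l\ge l/n$, or zero if there is none. The indices $i_1,\dots,i_{l^*}$, together with the partners of $i_{l^*+1}$ if that index exists, form a cover. So $M\le2l^*/n$. If $l^*/n<\gamma$ we are done. Otherwise each of the first $l^*$ ratios in $Q$ is at least $1/3$, and $l^*/n\le9Q$. ∎

Define
$$\bar D^2=\sum_{r<H}r^2\{\bar T_r(a)+\bar T_r^*(a)\}+\sum_{r\ge H}r^2V_r(\vartheta'),\qquad\Xi=\frac1n\sum_i|\vartheta_i'-\vartheta_i|^2I\{|\vartheta'_i-\vartheta_i|>H/4\}.$$

**Lemma 3** *For every value of the pilot, $\bar D^2\le C\{D(\vartheta)^2+\delta^2+\Xi\}$ and $D(\vartheta)^2\le C\{\bar D^2+\delta^2+\Xi\}$.*

*Proof.* Expectations in this proof are over the $W$'s, and $(x_i,y_i)$ denotes $\vartheta_i$. For $r<H$, let $\mathcal B_r$ be the set of $i$ with $|\vartheta_i^{(j)}-\vartheta_i|>\ell_j/4$ for some $j\le J$. For $r\ge H$, let it be the set of $i$ with $|\vartheta'_i-\vartheta_i|>r/4$. For $r<H$, Markov's inequality gives
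$$E\mu(\mathcal B_r)\le C\sum_{j<J}(s_j/\ell_j)^{12}+16\,\Xi/H^2\le CR^{-3}+16\,\Xi/H^2.$$
For $r\ge H$, summing a geometric series gives $\sum_{r\ge H}r^2\mu(\mathcal B_r)\le C\Xi$. Hence
$$\sum_rr^2\{E\mu(\mathcal B_r)+R^{-5/2}\}\le C(\delta^2+\Xi).\tag{4}$$

The pairs in (2) are $r$-discordant for $\vartheta^{(0)}$, and each index lies in at most 21 of the sets $E_0(b)$. By Lemma 2 and (1),
$$T_r\le42V_r(\vartheta^{(0)})\le42\{V_{r/2}(\vartheta)+\mu(\mathcal B_r)\}.$$
The same holds with $x$ and $y$ exchanged. For $r\ge H$, (1) gives $V_r(\vartheta')\le V_{r/2}(\vartheta)+\mu(\mathcal B_r)$. The first claim follows from (4) and Theorem 1, applied with $\delta/2$.

For the second claim let $r<H$, and take $i,i'\notin\mathcal B_r$ with
$$x_{i'}-x_i>4r,\qquad4r<y_i-y_{i'}\le8r.$$
Choose $b\in r\mathbb Z$ with $y^{(0)}_{i'}<b\le y^{(0)}_{i'}+r$. Both $y_i$ and $y_{i'}$ are within $9r$ of $b$, so $i,i'\in E_0(b)$. Also $y_i^{(0)}>b+r$ and $x^{(0)}_{i'}>x^{(0)}_i+r$. The pair is therefore of the form (2).

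Every $4r$-discordant pair for $\vartheta$ that avoids $\mathcal B_r$ is of this kind, or of this kind with $x$ and $y$ exchanged, or $8r$-discordant. Taking a union of covers, applying Lemma 2, and taking expectations, we get
$$V_{4r}(\vartheta)-V_{8r}(\vartheta)\le72\{\bar T_r(a)+\bar T_r^*(a)\}+336R^{-5/2}+E\mu(\mathcal B_r).$$
For $r\ge H$ the left side is at most $V_r(\vartheta')+\mu(\mathcal B_r)$, by (1). Finally,
$$\sum_rr^2(V_{4r}-V_{8r})\ge\frac34\sum_rr^2V_{4r}.$$
Now use (4) and Theorem 1, applied with $4\delta$. ∎

**Lemma 4** *If $C_0$ is large enough then, for large $N$ and all $r<H$, conditionally on the pilot, $\hat T_r$ has mean $\bar T_r(a)$ and variance at most $N^{-1/2}$.*

*Proof.* *Degrees and coefficients.* Call the sum of the absolute coefficients of a polynomial its size. Size is submultiplicative. Since $p_{64}$ has degree 7, $w_0$ is a polynomial in $m_0,\dots,m_{J-1}$ of degree at most $7\cdot8^j$ in $m_j$, and of size at most $\exp(C8^J)$. By Lemma 1, $q_i^2$ is therefore a polynomial with

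- degree at most $CR^{5/4}$ in $(F_i,G_i)$;
- degree at most $CR^{5/4}8^j$ in $m_j$;
- size at most $\exp(CR^{5/4}8^J)$.

Since $16^{J-1}r<H$,
$$R^{5/4}8^J\le8(H/\delta)^{5/4}\le C(\log N)^{15/16}.$$
So the total degree and the size are both $N^{o(1)}$.

*Monomials as probabilities.* Each of $F_i$, $G_i$ and $m_j$ is the probability of an event concerning one index drawn from $\mu_b$. Use one draw for $i$, and an independent draw for each factor of a monomial $P$ of $q_i^2$. If $\eta_P$ is the coefficient of $P$, then
$$\bar T_r(a)=\sum_b\mu(E_J(b))\sum_P\eta_P\,E_{\rm draws}\,\Phi(a).\tag{5}$$
Here $\Phi(a)$ is the probability over the $W$'s, for given $b$, $P$ and draws, that $i\in E^+$ and that all the other events occur. The law of the draws does not involve $a$.

Give level $j$ to a draw used for $m_j$, and level 0 to the others. There are at most $CR^{5/4}8^j$ draws of level $j$. If cell $c$ contains a draw, let $j(c)$ be the lowest level of such a draw, and put
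$$\omega_c=\sum_{j(c)\le j<J}1/s_j\le2/s_{j(c)}.$$
Put $\omega_c=0$ for all other cells. Summing over all coordinates $(c,l)$ of $a$,
$$\sum_{c,l}\omega_c^2\le C\sum_j\frac{R^{5/4}8^j}{\delta^2R^{3/2}64^j}\le\frac{C_3}{\delta^2},$$
where $C_3$ does not depend on $C_0$. Choose $C_0^2\ge8C_3$.

*Derivatives.* The event defining $\Phi$ depends on $a$ and the $W$'s only through the vectors $a_c+s_jW_c^{(j)}$, for cells containing a draw and $j\ge j(c)$. Thus $\Phi(a)$ is the integral of a fixed indicator function against a product of densities $s_j^{-1}f\{(z_{c,l,j}-a_{c,l})/s_j\}$.

Bernstein's inequality (Boas, 1954, Chapter 11) states that $\int|g'|\le\int|g|$ for an integrable $g$ whose Fourier transform vanishes off $[-1,1]$. Hence every derivative of $f$ has $L_1$ norm at most one. By Leibniz's rule, the partial derivative of $\Phi$ of orders $(d_{c,l})$ is bounded at all real points by $\prod\omega_c^{d_{c,l}}$. In particular, $\Phi$ extends to an entire function.

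Put $\hat\Phi(z)=E_\zeta\Phi(z+\sqrt{-2}\,\tau\zeta)$. Taylor expansion at a real $z$ shows that $\hat\Phi(z)$ is real and that
$$|\hat\Phi(z)|\le\exp\Big(\tau^2\sum_{c,l}\omega_c^2\Big)\le N^{1/8}.$$
For independent standard normal variables, $E(\zeta_1+\sqrt{-1}\,\zeta_2)^d=0$ for all $d\ge1$. Taylor expansion at $a$ therefore gives $E\hat\Phi(a'')=\Phi(a)$. The derivative bounds justify both termwise expectations. Since $\hat T_r$ is (5) with $\hat\Phi(a'')$ in place of $\Phi(a)$, and $a''$ is independent of the pilot, the claim about the mean follows.

*Variance.* Changing $a''_c$ affects only those terms with a draw in $\mathcal I_c$. By a union bound over the draws, it changes $\hat T_r$ by at most
$$N^{1/8+o(1)}\sum_b\mu(E_J(b))\,\mu_b(\mathcal I_c)\le N^{1/8+o(1)}\cdot21\cdot16^J\mu(\mathcal I_c)\le N^{-3/4}.$$
Here we used $16^J\le16H/\delta$ and $\mu(\mathcal I_c)\le2/N$. By the Efron–Stein inequality, the variance of a function of independent variables is at most the sum of the squares of such bounds. This sum is at most $N\cdot N^{-3/2}$. ∎

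**Proof of Theorem 2.** By Lemma 4 and Chebyshev's inequality,
$$P\{|\hat D_N^2-\bar D^2|>\delta^2\}\le C(H/\delta)^4N^{-1/2}.$$
Each $\vartheta'_i-\vartheta_i$ is a centred normal vector with variances at most $C\tau^2$, and $H^2/\tau^2\ge C_0^2\sqrt{\log N}$. Hence
$$P\{\Xi>\delta^2\}\le E\Xi/\delta^2\le C(\log N)\exp(-\sqrt{\log N}/C).$$
Both probabilities are $o((\log N)^{-2})$. Now apply Lemma 3. ∎

The remaining proofs need two facts about the smoothness classes.

**Lemma 5** *1. If $\theta\in\Sigma_\beta$ with $\beta>0$, then*
$$\|\theta-\Pi_N\theta\|\le2^kLN^{-\beta}.\tag{6}$$

*2. Let $z_1,\dots,z_N$ be points in the plane, let $\bar z^2=N^{-1}\sum|z_c|^2$, and let*
$$\theta_i=z_c\,\psi(Ni/n-c+1),\qquad i\in\mathcal I_c.\tag{7}$$
*Suppose either that $0<\beta\le k$ and $\psi$ is a smooth function with values in $[0,1]$ and compact support in $(0,1)$, or that $0<\beta\le1/2$ and $\psi\equiv1$. Then $\mathcal K(\theta,h)\le C\bar z(Nh)^\beta$, where $C$ depends on $k$ and $\psi$.*

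*Proof of 1.* On a cell with $m>k$ points, subtract from $\phi$ the polynomial that interpolates it at the first $k$ points. The remainder is a $k$-fold partial sum of $\Delta^k\phi$, and partial summation has operator norm at most $m\le2n/N$. Smaller cells are fitted exactly. Hence $\|\theta-\Pi_N\theta\|\le2^k\mathcal K(\theta,1/N)$.

*Proof of 2.* For $h\ge1/N$ take $\phi=0$. For smaller $h$ and smooth $\psi$, take $\phi=\theta$ and use $\|\Delta^k\theta\|\le C(N/n)^k\bar z$.

Now let $\psi\equiv1$. For $1/n\le h<1/N$, form $\phi$ as in (7) from a smooth cutoff that equals one on $[Nh/4,1-Nh/4]$ and has $k$th derivative at most $C(Nh)^{-k}$. Then $\theta-\phi$ and $(nh)^k\Delta^k\phi$ vanish except at $O(nh)$ indices per cell, where they are bounded by $C$ times the largest nearby $|z_c|$. So $\mathcal K(\theta,h)\le C\bar z\sqrt{Nh}$. For $h<1/n$, the choice $\phi=\theta$ gives the same bound, since $\|\Delta^k\theta\|\le C\bar z\sqrt{N/n}$. ∎

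**Proof of Theorem 3.** Let $B_N=\|(\Pi_{N_0}-\Pi_N)\theta\|$. Before its positive part is taken, $\hat B_N^2$ equals
$$B_N^2+2\sigma n^{-1/2}B_N\zeta_N+\sigma^2(\chi^2_{d_N}-d_N)/n,$$
where $\zeta_N$ is standard normal. As $N$ decreases through $\mathcal N$, the centred chi-squared variables are partial sums of independent variables with total variance at most $4kN_0$. By Kolmogorov's inequality, they are all at most $(8kN_0/\alpha)^{1/2}$ in absolute value with probability at least $1-\alpha/2$.

The set $\mathcal N$ has $O(\log n)$ elements, each at least a fixed power of $n$. So, with probability tending to one, $|\zeta_N|\le N_0^{1/4}$ and the conclusion of Theorem 2 holds for all $N\in\mathcal N$.

On these events $|\hat B_N^2-B_N^2|\le B_N^2/2+Ce_n^2$. Also $\|\theta-\Pi_{N_0}\theta\|\le Ce_n$, either by (6) or because $N_0=n$. For a suitable $C_2$ we therefore have
$$\|\theta-\Pi_N\theta\|\le2\hat B_N+C_2e_n,\qquad\hat B_N\le2\|\theta-\Pi_N\theta\|+Ce_n.$$
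Combine these with Theorem 2 and $|D(\theta)-D(\Pi_N\theta)|\le\|\theta-\Pi_N\theta\|$. The first inequality gives $\underline D\le D(\theta)$, and the second gives the lower bound on $\underline D$. ∎

**Proof of the upper bounds in Theorems 4 and 5.** By Theorem 3 the test has level $\alpha$. Under $H_1$ it rejects with probability at least $1-\alpha$ once $\kappa_0\varepsilon$ exceeds $C$ times the minimum in that theorem.

For Theorem 4 take $N=n$. The minimum is then at most $C\sigma/\sqrt{\log n}$.

For Theorem 5 put $N^*=(n\log n)^{1/(2\beta+1)}$, which is less than $N_0$ for large $n$. Take the smallest $N\in\mathcal N$ with $N\ge N^*$. By (6), $\|\theta-\Pi_N\theta\|\le C\lambda_n$. Since $N\le2\max(N^*,\sqrt{N_0})$, we also have $\delta_N\le C\lambda_n$. Finally, $e_n$ has the order of the second term in $\lambda_n$. ∎

**Proof of the lower bounds in Theorems 4 and 5.** It suffices to find two priors, giving probability $1-o(1)$ to $H_0$ and to $H_1$ respectively, under which the laws of the data are within $(1-2\alpha)/2$ in total variation. We give three constructions. In them $\delta$ denotes an amplitude.

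*First construction.* This is Example 2. Hiding a perturbation at high frequencies is the usual device in deconvolution (Fan, 1991).

By Poisson's summation formula, $\sum_{m\in\mathbb Z}f(m)=1$. The same formula shows that the signed measure $\nu$ with masses $(-1)^mf(m)$ has Fourier transform zero on $[-2,2]$. Let $U_1,\dots,U_N$ be independent with $P\{U_c=m\}=f(m)$. Define $\theta$ by (7), with
$$z_c=\delta\,(U_c+S_c/4,\ U_c-S_c/4).$$
Under the null prior $S_c=(-1)^{U_c}$. Under the alternative prior the $S_c$ are independent random signs. Suppose that $\psi$ equals one at all but a fraction $\eta\le1/2$ of the indices in each cell.

Under the null prior, the points with $\psi=1$ lie on the increasing polygonal curve of Example 2, scaled by $\delta$. The other points are within $\delta$ of it. So $D(\theta)\le\delta\sqrt\eta$.

Under the alternative prior, with probability tending to one, each of the values $(U_c,S_c)=(0,1)$ and $(0,-1)$ occurs in at least $f(0)N/4$ cells. This gives at least $f(0)n/16$ disjoint $\delta/4$-discordant pairs. By Theorem 1, $D(\theta)\ge c_0\delta$ for an absolute constant $c_0>0$.

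In cell $c$, a sufficient statistic is $(U_c+v\zeta_1,\ S_c/4+v\zeta_2)$, where $\zeta_1,\zeta_2$ are independent standard normal variables and $v^2\ge\sigma^2N/(4n\delta^2)$. Revealing $S_c$ can only increase the total variation distance. On $\{S_c=\pm1\}$ the two laws of $(U_c,S_c)$ differ by $\pm\nu/2$. So the distance is at most $\|\nu*\varphi_v\|_1$, where $\varphi_v$ is the $N(0,v^2)$ density.

Let $\chi$ be a smooth function equal to one on $[-1,1]$ and zero off $[-2,2]$. Let $g$ have Fourier transform $\tilde g(\omega)=\{1-\chi(\omega)\}e^{-v^2\omega^2/2}$. Then $\nu*\varphi_v=\nu*g$ and, for $v\ge1$,
$$\|\nu*g\|_1\le\|g\|_1\le C(\|\tilde g\|_2+\|\tilde g'\|_2)\le Ce^{-v^2/4}.$$
Summing over cells, the total variation distance is at most $C/N$ whenever
$$\delta^2\le\sigma^2N/(32\,n\log N).\tag{8}$$

Taking $N=n$, $\psi\equiv1$, $\eta=0$ and $\varepsilon=c_0\delta$, for any $\delta$ satisfying (8), proves the lower bound in Theorem 4.

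For $\beta>0$ take $N=\lfloor N^*\rfloor$ and any $\delta\le c_1N^{-\beta}$, with $c_1$ small. Then (8) holds. If $\beta\le1/2$, take $\psi\equiv1$. Otherwise, if $\kappa>0$, take a fixed smooth $\psi$ with $\eta\le\min\{1/2,(\kappa c_0)^2\}$, which is possible because $n/N\to\infty$. Since $\bar z\le C\delta$ with probability tending to one, Lemma 5 shows that both priors concentrate on $\Sigma_\beta\subset\Sigma_{\beta_0}$. Hence
$$\varepsilon_n^*\ge(n\log n)^{-\beta/(2\beta+1)}/C\qquad\text{if }\beta\le1/2\text{ or }\kappa>0.\tag{9}$$

*Second construction.* This is a random version of Example 1. Let $N=N_0$ and $\delta=c_1N^{1/4}n^{-1/2}$. Choose a smooth $\psi$ supported in $(-1,1)$ with $\sum_{c\in\mathbb Z}\psi(t-c)^2=1$. With independent random signs $S_c$, put
$$u(t)=\frac t4\sum_{c=0}^NS_c\,\psi(Nt-c),\qquad x=\delta(u+u^2),\qquad y=\delta(u-u^2).$$
Since $|u|<1/2$, $x$ and $y$ have the same shape. Also $\mathcal K(\theta,h)\le C\delta\min\{1,(Nh)^k\}$ and $\delta N^{\beta_0}\le c_1$. So $\theta\in\Sigma_{\beta_0}$ for small $c_1$.

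The alternative is the mean $\bar\theta$, given by $\bar x=-\bar y=\delta t^2/16$. It belongs to $\Sigma_\beta$ for large $n$. Pairing the first third of the design with the last third gives $D(\bar\theta)\ge\delta/C$.

Let $\theta'$ be an independent copy of $\theta$. The second moment of the likelihood ratio of the null mixture against $\bar\theta$ is
$$E\exp\Big\{\sigma^{-2}\sum_i(\theta_i-\bar\theta_i)\cdot(\theta'_i-\bar\theta_i)\Big\}.$$
Now $\theta-\bar\theta=\delta u\,(1,1)+\delta(u^2-t^2/16)(1,-1)$, and
$$u^2-\frac{t^2}{16}=\frac{t^2}8\sum_cS_cS_{c+1}\,\psi(Nt-c)\,\psi(Nt-c-1),$$
where the summands have disjoint supports. The exponent therefore consists of four sums over $c$, involving the signs
$$S_cS'_{c-1},\qquad S_cS'_c,\qquad S_cS'_{c+1},\qquad S_cS_{c+1}S'_cS'_{c+1}.$$
Within each sum the signs are independent, and the coefficients are at most $Cn\delta^2/(N\sigma^2)$ in absolute value. By Hölder's inequality and $\cosh s\le e^{s^2/2}$, the second moment is at most $\exp(Cc_1^4/\sigma^4)$. The total variation distance is thus as small as we please for small $c_1$. In all cases, then,
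$$\varepsilon_n^*\ge\min\big(n^{-1/4},n^{-2\beta_0/(4\beta_0+1)}\big)/C.\tag{10}$$

If $\beta\ge\max(1/2,2\beta_0)$, the right side of (10) has the order of $\lambda_n$. So (9) and (10) prove part b of Theorem 5.

*Third construction.* This adapts the moment matching argument that Juditsky and Nemirovski (2002) use for positivity. Let $N=\lfloor(n\log^3n)^{1/(2\beta+1)}\rfloor$, $d=\lceil3\log N\rceil$ and $\delta=c_1N^{-\beta}$. The polynomial
$$Q(z)=\Big\{\frac{1-\mathcal T_d(1-2z/d^2)}{2z}\Big\}^2$$
satisfies $Q(-1)\ge1$. It also satisfies $Q\le\min(1,z^{-2})$ on $[0,d^2]$, since $|\mathcal T_d'|\le d^2$ on $[-1,1]$.

Let $P$ have degree at most $d$, with $|P|\le1+z^2$ on $[0,d^2]$. Then $PQ$ has degree at most $3d$ and is bounded there by 2. Among polynomials of a given degree and bound on an interval, the Chebyshev polynomial grows fastest outside it. Hence
$$|P(-1)|\le2\,\mathcal T_{3d}(1+2/d^2)\le2e^6.$$
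By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[0,d^2]$ with $\int(1+z^2)\,d|\nu|\le2e^6$ and $\int P\,d\nu=P(-1)$ for all polynomials of degree at most $d$.

Let $\nu_0$ be $\nu^+$, normalized to a probability measure. Let $\nu_1$ be $\nu^-$ plus a unit mass at $-1$, normalized by the same constant. These two distributions have the same first $d$ moments and bounded second moments. Moreover $\nu_0$ lives on $[0,d^2]$, and $\nu_1\{-1\}\ge e^{-6}/2$.

Define $\theta$ by (7), with a smooth $\psi$ equal to one on $[1/4,3/4]$. Take $z_c=\delta(-1,0)$ for $c>N/2$. Take $z_c=\delta(0,U_c)$ for $c\le N/2$, with the $U_c$ drawn independently from $\nu_0$ or from $\nu_1$.

Under $\nu_0$, all points lie on the negative horizontal or the positive vertical half-axis, so $D(\theta)=0$. Under $\nu_1$, with probability tending to one, fixed fractions of the points equal $(-\delta,0)$ and $(0,-\delta)$, so $D(\theta)\ge\delta/C$. Since $|U_c|\le d^2$, Chebyshev's inequality gives $\bar z\le C\delta$ with probability tending to one. By Lemma 5, both priors concentrate on $\Sigma_\beta$ for small $c_1$.

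A sufficient statistic in cell $c\le N/2$ is $U_c+v\zeta$, where $v^2\ge\sigma^2N/(2n\delta^2)\ge4ed^3$ for small $c_1$. Expand the normal likelihood in Hermite polynomials. The terms through degree $d$ cancel, and the total variation distance in one cell is at most
$$\sum_{j>d}\frac{(d^2/v)^j}{\sqrt{j!}}\le\sum_{j>d}2^{-j}\le N^{-2}.$$
Hence $\varepsilon_n^*\ge(n\log^3n)^{-\beta/(2\beta+1)}/C$. Together with (10), this proves part c. ∎
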